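# On the Impact of Sample Size in Reconstructing Noisy Graph Signals: Non-Monotonicity at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observing more vertices of a noisy graph signal can make its reconstruction worse. Sripathmanathan, Dong and Bronstein proved this at low signal-to-noise ratio (SNR) for least-squares (LS) and graph-Laplacian regularised (GLR) reconstruction. They conjectured that the LS threshold on the SNR grows with the number of vertices $N$. We show that on dense Erdős–Rényi graphs neither method needs a low SNR. For LS with bandwidth $k$ proportional to $N$, the least noise sensitivity of a full-rank set of $m$ samples has order $N\min(m,k)/|m-k|$ whenever $|m-k|\ge N^{16/17}$. Hence no sampling scheme removes the error peak at $m=k$. The threshold at the peak grows polynomially in $N$, for almost every vertex of every full-rank set and for the last vertex chosen by greedy D-optimal sampling. For GLR, discarding high-degree vertices lowers the error up to an SNR of order $\log N$. On general graphs, we replace the spectral hypothesis of the earlier GLR theorem by a weaker combinatorial condition.

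## I. Introduction

Measurements on networks are often noisy and available at only some vertices. Anyone reconstructing such a signal must decide how many vertices to observe. It is natural to spend the whole sampling budget, but for standard reconstruction methods this can increase the mean squared error (MSE).

Sripathmanathan, Dong and Bronstein [1], extending [2], proved two main existence theorems for this effect.

- For LS, removing a vertex from a full-rank set of at most $k$ samples helps when the SNR is below a threshold $\tau\ge k/N$ [1, Theorem 2].
- For GLR, under a condition on the Laplacian spectrum, small sample sets beat full observation when the SNR is below a threshold $\tau_{GLR}$ [1, Theorem 3]. On Erdős–Rényi (ER) graphs, with the regularisation considered there, $\tau_{GLR}$ tends to a constant smaller than one.

Both guarantees thus concern noise that is stronger than the signal. From experiments on ER graphs, the authors conjectured that $\tau$ grows with $N$ when the sample size equals the bandwidth. They also listed bounds on LS noise sensitivity, early stopping and ring graphs as future work. Their later paper [3] turns to downstream tasks.

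The closest work elsewhere concerns subset selection and double descent. Volume sampling bounds the best noise sensitivity from above for every matrix [4], [5]. Holzmüller [6] proved a lower bound on the interpolation peak for independent samples, whereas Shoham and Avron [7] study experimental design as a way to avoid that peak. Emmrich [8] studied when all minors of a random eigenvector matrix are nonzero, and Rebrova and Salanevich [9] related submatrices of such matrices to uncertainty principles. We need a different kind of statement: that all square submatrices of the bandlimited eigenbasis are ill-conditioned at once. We know of no earlier result of this kind for random graph Laplacians.

This paper makes four contributions:

1. The order of the optimal LS error curve on ER graphs, outside a window of $o(N)$ sample sizes around the bandwidth.
2. A proof that the LS threshold grows polynomially on ER graphs, as conjectured in [1].
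3. A GLR threshold on ER graphs that grows with $N$.
4. A GLR existence theorem with no spectral hypothesis, which covers rings.

## II. Background and Problem Formulation

### A. Graphs and graph signals

Let $\mathcal G$ be a connected undirected graph with vertex set $\mathcal N=\{1,\dots,N\}$. Its combinatorial Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The columns of $U\in\mathbb R^{N\times k}$ are the first $k$ vectors of an orthonormal eigenbasis, and $\Pi=UU^T$.

The signal has mean zero and covariance $\Pi$. The additive noise is independent of it, with mean zero and covariance $\sigma^2I$. Thus $\sigma^2=k/(N\cdot\mathrm{SNR})$.

### B. Notation for sampling

We write $[X]_{S,T}$ for a submatrix, $[X]_S=[X]_{S,S}$, $P_S$ for the coordinate projection onto $S$, and $J$ for the all-ones matrix. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

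A set $S$ is *full rank* if $[\Pi]_S$ has rank $\min(|S|,k)$. The noiseless-optimal sequential schemes of [1] produce such sets. Let $\rho(v|S)$ be the squared distance from row $v$ of $U$ to the span of the rows in $S$. *Greedy D-optimal sampling* adds, at each of its first $k$ steps, a vertex maximising $\det[\Pi]_{S\cup\{v\}}$, or equivalently $\rho(v|S)$.

### C. Reconstruction methods

The reconstruction matrix is $R_S=(P_S\Pi)^\dagger$ for LS and $R_S=(P_S+\mu L)^{-1}P_S$ for GLR with parameter $\mu>0$. The error is
$$\mathrm{MSE}_S=\xi_1(S)+\sigma^2\xi_2(S),\qquad \xi_1(S)=\|(I-R_S)\Pi\|_F^2,\qquad \xi_2(S)=\|R_S\|_F^2 .$$
We call $\xi_2$ the *noise sensitivity*. One set is *better* than another if its MSE is smaller.

For LS, $\xi_1(S)=k-\operatorname{rank}[\Pi]_S$, and $\xi_2(S)$ is the sum of the reciprocals of the nonzero eigenvalues of $[\Pi]_S$. If $S$ is full rank, $|S|\le k$ and $v\in S$, then $S\setminus\{v\}$ is better than $S$ exactly when
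$$\mathrm{SNR}<\tau(S,v):=\tfrac kN\big(\xi_2(S)-\xi_2(S\setminus\{v\})\big).$$

### D. Problem setting

Except in Theorem 3, $\mathcal G$ is an ER graph with fixed edge probability $p\in(0,1)$, and $k/N\to\kappa\in(0,1)$. "With high probability" (w.h.p.) means with probability tending to one. The positive constants $c,C$ depend only on the fixed parameters and may change between lines. We put
$$\ell=N^{16/17},\qquad \varepsilon=\min(\kappa,1-\kappa)/10 .$$

## III. Main Theoretical Results

### A. Overview and proof approaches

The results compare with [1] as follows.

| Setting | Proved in [1] | Proved here |
|---|---|---|
| LS noise sensitivity, ER graphs | $\Lambda$-shaped along noiseless-optimal sequences | optimum of order $N\min(m,k)/\lvert m-k\rvert$ |
| LS threshold at $m=k$, ER graphs | at least $k/N$ | at least $cN^{1/17}/\log N$ for almost all vertices |
| GLR threshold, ER graphs | a constant below $1$ | at least $c\log N$ |
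| GLR, general graphs | spectral hypothesis | 2-connectivity suffices |

The main difficulty for LS is that a sampling scheme sees the graph and may choose any of exponentially many sets. We first compare the Laplacian, uniformly over these sets, with a Gaussian matrix plus the diagonal matrix of degrees. We then observe that every sample set of size near $k$ splits some large group of vertices with nearly equal degrees. The Gaussian model is nearly invariant under rotations of this group, and mixing sampled with unsampled vertices forces small singular values.

The decomposition of the Laplacian is that of Bryc, Dembo and Jiang [10], and the comparison uses Lindeberg's method [11]. Curvature bounds for weakly tilted Haar measures are a standard tool for matrix integrals; see, for example, [12].

### B. LS with full-band noise

**Theorem 1.** *W.h.p. the following statements hold simultaneously.*

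*(a) For $1\le m\le N$,*
$$c\,\frac{N\min(m,k)}{|m-k|+\ell}\ \le\ \min_{\substack{|S|=m\\ S\text{ full rank}}}\xi_2(S)\ \le\ \frac{N\min(m,k)}{|m-k|+1}.$$

*(b) Let $j$ be an integer in $[\ell,\varepsilon N]$, and let $k-j\le m\le k$. In every full-rank set $S$ of size $m$, all but fewer than $j$ vertices $v$ satisfy*
$$\tau(S,v)\ge \frac{cN}{j\log N}.\tag{1}$$

*(c) Let $j,m$ be as in (b), and let $S_i=S_{i-1}\cup\{v_i\}$ be any sequence of full-rank sets with $|S_i|=i$. Then $(S_i,v_i)$ satisfies (1) for some $i\in(m-j,m]$. For greedy D-optimal sampling, $(S_m,v_m)$ satisfies (1). In particular, that scheme has $\tau(S_k,v_k)\ge cN^{1/17}/\log N$.*

The upper bound in (a) is the volume sampling bound, valid on every graph (see [4]). The other assertions follow from an estimate on two regularised matrices. For $t>0$ and $0\preceq\Sigma\preceq I$, define
$$M_S(\Sigma)=t^2([\Sigma]_S+t^2I)^{-1},\qquad Q_S(\Sigma)=\Sigma-[\Sigma]_{\mathcal N,S}([\Sigma]_S+t^2I)^{-1}[\Sigma]_{S,\mathcal N}.$$
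The trace of $M_S(\Pi)$ is a smoothed count of the eigenvalues of $[\Pi]_S$ below $t^2$. The diagonal of $Q_S(\Pi)$ bounds $\rho(\cdot|S)$ from above.

**Proposition 1.** *W.h.p. the following holds for all integers $j\in[\ell,\varepsilon N]$, with $t=j/N$, all $S$ with $\big||S|-k\big|\le2j$, and all $B\subset S^c$ with $|B|=j$:*
$$\operatorname{tr}M_S(\Pi)\ge cj,\qquad \operatorname{tr}[Q_S(\Pi)]_B\le Cjt\log N .$$

*Proof sketch.* In the Gaussian model, rotating a sampled vertex with unsampled vertices of similar degree gives the first bound. Rotating a new vertex with all of $S$ then spreads the small eigenvalues over that vertex, which gives the second. Appendices B–E contain the full proof, and Appendix A deduces Theorem 1. ∎

**Remark 1.** At any fixed SNR, every full-rank set of size $k$ has MSE at least $cN^{18/17}$. The best set of size $\lfloor k/2\rfloor$ has MSE $\mathcal O(N)$. The peak is therefore present at every noise level and under every noiseless-optimal scheme.

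**Remark 2.** Part (a) also says when to stop early. Put $j_*=N/\sqrt{\mathrm{SNR}}$. For $1\le j\le k/2$, the best full-rank set of size $k-j$ has MSE between $j+cj_*^2/(j+\ell)$ and $j+Cj_*^2/j$. So if $C\le\mathrm{SNR}\le cN^{2/17}$, the best full-rank set of size at most $k$ has size $k-\Theta(j_*)$ and error $\Theta(j_*)$.

**Remark 3.** Growth of $\tau$ requires some assumption on the graph. On a ring, with $k$ odd and dividing $N$, equally spaced samples give $[\Pi]_S=(k/N)I$ and $\tau(S,v)=1$.

### C. GLR with full-band noise

On ER graphs, GLR also benefits from fewer samples at every fixed SNR. The range of $\mu$ below includes the constant multiples of $1/\lambda_2$ used in the asymptotic analysis of [1].

**Theorem 2.** *Fix $b>0$. There are $\beta,c>0$ such that w.h.p. the following holds for all $0<\mu\le b/(Np)$ and $1\le n\le\beta N$. If $T$ consists of $n$ vertices of largest degree and $\mathrm{SNR}\le c\log(N/n)$, then*
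$$\mathrm{MSE}_{\mathcal N}-\mathrm{MSE}_{\mathcal N\setminus T}\ge c\,\sigma^2n .$$

*Proof sketch.* Discarding $v$ saves a constant multiple of $\sigma^2$ in variance and costs about $\Pi_{vv}$ or less in bias. Vertices of high degree have small $\Pi_{vv}$. See Appendix F. ∎

Taking $n=1$ gives a threshold of order at least $\log N$. At any fixed SNR, discarding a suitable fixed fraction of the vertices lowers the MSE by order $N$.

We now allow any connected weighted graph. For nonempty $S$, let $h(x,s)$ be the probability that the random walk from $x$ first meets $S$ at $s$. This is the harmonic interpolation matrix of [13]. Put $g(S)=N-\|h\|_F^2$.

**Theorem 3.** *For every $\mu>0$, the set $S$ is better than $\mathcal N$ whenever*
$$\mathrm{SNR}<\frac{k\,\big(g(S)-2\mu\operatorname{tr}L\big)}{2N^2}.$$
*Moreover, $\xi_2(\mathcal N)-\xi_2(S)\to g(S)$ as $\mu\to0$, and $g(S)>0$ if and only if some component of $\mathcal G-S$ has at least two neighbours in $S$. On a 2-connected graph this holds for every $S$ with $2\le|S|<N$. On the unweighted ring, $g(S)\ge(N-|S|)/3$ whenever $|S|\ge2$.*

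*Proof sketch.* GLR is harmonic interpolation composed with a contraction. See Appendix G. ∎

The hypothesis of [1, Theorem 3] is that a spectral upper bound on $\xi_2(S)$, independent of $\mu$, is smaller than $N$. Letting $\mu\to0$ shows that it implies $g(S)>0$. That bound is at least $\lambda_N/(4\lambda_2)$, so the hypothesis fails on large rings. Theorem 3 shows that on a ring, every set with $2\le|S|\le N/2$ beats full observation when $\mu\le1/48$ and $\mathrm{SNR}<k/(24N)$.

## IV. Discussion

On ER graphs, non-monotonicity is not confined to low SNR. Under LS, the best choice of samples cannot change the order of the error as the sample size approaches the bandwidth. Under GLR, some observations are harmful at every fixed noise level. Our results are asymptotic, and we report no experiments.

Several questions remain open. The exponent $16/17$ comes from the Gaussian comparison and is unlikely to be optimal. For greedy A- and E-optimal sampling, we prove growth of the threshold for almost every sampled vertex and at some step near $k$, but we do not single out the last step. We also do not treat sparse or preferential attachment graphs.

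## Appendix A. Proof of Theorem 1

**Lemma 1.** *Let $0\preceq\Sigma\preceq I$.*

*(i) Both $M_S$ and $Q_S$ lie between $0$ and $I$. In the Loewner order, $M_S$ decreases and $Q_S$ increases with $\Sigma$. Also $\rho(v|S)\le Q_S(\Pi)_{vv}$.*

*(ii) Adding a positive semidefinite matrix of rank one to $\Sigma$ changes $M_S$ and $Q_S$ by matrices of rank at most one.*

*(iii) For $v\notin S$, we have $(M_{S\cup\{v\}})_{vv}=t^2/(t^2+(Q_S)_{vv})$ and $\operatorname{tr}M_S\le\operatorname{tr}M_{S\cup\{v\}}$.*

*(iv) If $\Sigma=Z^2$ with $Z$ symmetric, and $K=t^2(ZP_SZ+t^2I)^{-1}$, then*
$$Q_S=ZKZ,\qquad \operatorname{tr}M_S=\operatorname{tr}K-N+|S|,\qquad \operatorname{tr}Q_S\le\operatorname{rank}Z-|S|+\operatorname{tr}M_S .$$

*Proof.* The assertions about $M_S$ in (i) and (ii) are standard properties of the inverse. For $Q_S$, use
$$x^TQ_Sx=\min_{\operatorname{supp}y\subset S}\ (x-y)^T\Sigma(x-y)+t^2\|y\|^2 .$$
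This gives (i), since $\rho(v|S)$ is the same minimum with $x=e_v$, $\Sigma=\Pi$ and $t=0$. The minimiser $y(x)$ is linear in $x$. Adding $uu^T$ to $\Sigma$ increases the form, but leaves it unchanged on the subspace $u^T(x-y(x))=0$. This gives (ii). Part (iii) is block inversion.

In (iv), the first identity is the Woodbury formula. The second holds because $ZP_SZ$ and $[Z^2]_S$ have the same nonzero eigenvalues. Finally, $Z^2$ is dominated by the projection onto the range of $Z$, and $K$ is the identity on $\ker Z$. Hence $\operatorname{tr}(KZ^2)\le\operatorname{tr}K-(N-\operatorname{rank}Z)$. ∎

We work on the event of Proposition 1, and write $c_1$ for the constant in its first inequality.

*Lower bound in (a).* Take $j=\lceil\max(1,2/c_1)(|m-k|+\ell)\rceil$. If $j>\varepsilon N$, the claim follows from $\xi_2(S)\ge\min(m,k)$. Otherwise, the zero eigenvalues of $[\Pi]_S$ contribute $(m-k)_+\le c_1j/2$ to $\operatorname{tr}M_S(\Pi)$. Each nonzero eigenvalue $x$ contributes at most $t^2/x$. Therefore $\xi_2(S)\ge c_1j/(2t^2)=c_1N^2/(2j)$.

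*Upper bound in (a).* Let $r=\min(m,k)$, and let $\pi_i(S)$ be the sum of the $i\times i$ principal minors of $[\Pi]_S$. A set of size $m$ is full rank exactly when $\pi_r(S)>0$, and then $\xi_2(S)=\pi_{r-1}(S)/\pi_r(S)$. As $\Pi$ is a projection of rank $k$,
$$\sum_{|S|=m}\pi_i(S)=\binom ki\binom{N-i}{m-i}.$$
The ratio of the sums for $i=r-1$ and $i=r$ is $r(N-r+1)/(|m-k|+1)$. Some full-rank set has $\xi_2$ at most this ratio.

*Parts (b) and (c).* Let $S$ be full rank with $|S|\le k$, and put $Y=[\Pi]_S^{-1}$. Block inversion gives
$$\tau(S,v)=\frac kN\,\frac{(Y^2)_{vv}}{Y_{vv}}\ge\frac kN\,Y_{vv}=\frac{k}{N\,\rho(v|S\setminus\{v\})}.\tag{2}$$
Now let $k-j\le|S|\le k$, and let $B$ be any $j$ vertices of $S$. Applying Proposition 1 to $S\setminus B$ and using Lemma 1(i), we find $v\in B$ with
$$\rho(v|S\setminus B)\le Ct\log N.\tag{3}$$
Since $\rho(v|\cdot)$ decreases as the set grows, this vertex satisfies (1). So there cannot be $j$ exceptions, which proves (b).

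For (c), take $S=S_m$ and $B=S_m\setminus S_{m-j}$. The vertex $v_i$ given by (3) has $\rho(v_i|S_{i-1})\le Ct\log N$, and (2) applies. For greedy D-optimal sampling, $\rho(v_i|S_{i-1})=\max_v\rho(v|S_{i-1})$ is non-increasing in $i$. The bound therefore also holds at step $m$. ∎

## Appendix B. Comparison with a Gaussian Model

Let $A$ be the adjacency matrix and $s=\sqrt{Np(1-p)}$. Define
$$d_v=\frac{\deg v-(N-1)p}{s},\qquad D=\operatorname{diag}(d_v),\qquad W=\frac{p(J-I)-A}{s}.$$
Then
$$H:=D+W=(L-NpI+pJ)/s .$$
The graph is connected w.h.p. In that case $H$ has the same eigenvectors as $L$, with eigenvalue $0$ on constants and eigenvalues $(\lambda_i-Np)/s$ for $i\ge2$. Put $E_*=(\lambda_k-Np)/s$. Fewer than $k$ eigenvalues of $H$ lie below $E_*$. Moreover, $\Pi':=\Pi-J/N$ projects onto eigenvectors of $H$ with eigenvalues at most $E_*$.

W.h.p. $\|W\|\le3$ by [14], and $\|D\|\le C\sqrt{\log N}$ by Hoeffding's inequality. The empirical distribution of the $d_v$ converges in probability to the standard normal law. This follows from the central limit theorem and Chebyshev's inequality, since two degrees share only one edge.

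Let $C_0$ be twice the Lipschitz constant of the normal quantile function on $[\varepsilon/2,1-\varepsilon/2]$. Fix $\delta\in(0,\varepsilon]$ so small that
$$C_0\delta\,(C_0\delta+3\sqrt\delta)\le\varepsilon\delta/50,\tag{4}$$
and put $w=\lfloor\delta N\rfloor$. Sort the vertices by $d_v$. A *window* is a run of $w$ consecutive vertices avoiding the first and last $\lceil\varepsilon N\rceil$. Call $D$ *regular* if $\|D\|\le C\sqrt{\log N}$ and the $d_v$ vary by at most $C_0\delta$ on each window. By convergence of quantiles, $D$ is regular w.h.p.

Let $\tilde W$ be a Gaussian orthogonal ensemble matrix, with density proportional to $\exp(-\frac N4\operatorname{tr}\tilde W^2)$. We use three known facts.

- For $|T|=n$, we have $\mathbb P(\|[\tilde W]_T\|>3\sqrt{n/N})\le Ce^{-cn}$; see [15].
- For any fixed symmetric $D$ and any interval $\mathcal I$, the expected number of eigenvalues of $D+\tilde W$ in $\mathcal I$ is at most $CN|\mathcal I|$, with $C$ absolute [16, Theorem 1].
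- If a function $f$ of independent variables satisfies $\sum_i(f-\inf_{x_i}f)^2\le\mathsf v$ everywhere, then $\mathbb P(f-\mathbb Ef>y)\le e^{-y^2/(2\mathsf v)}$ [17, Theorem 6.7].

Fix a smooth function $\varphi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For deterministic $D,E,S,B$ and $t=j/N$, and a symmetric matrix $X$, put
$$Z_E(X)=\varphi\big((D+X-EI)/t\big).$$
Let $F(X)$ denote any one of
$$\operatorname{tr}Z_E,\qquad\operatorname{tr}M_S(Z_E^2),\qquad\operatorname{tr}[Q_S(Z_E^2)]_B .$$

**Lemma 2.** *We have $\operatorname{Var}F(\tilde W)\le Ct^{-4}$. Moreover, w.h.p.*
$$|F(W)-\mathbb EF(\tilde W)|=o(jt),$$
*uniformly over all $D$ arising from degree sequences on $N$ vertices, all integers $j\in[\ell,\varepsilon N]$, all $E\in t\mathbb Z\cap[-N,N]$, and all $S,B$.*

*Proof.* We first show that, for a symmetric direction $Y$ and $r=1,2,3$,
$$|\partial_Y^rF|\le Ct^{-2r}\|Y\|_1\|Y\|^{r-1}.\tag{5}$$
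Since $\varphi'$ is smooth with compact support,
$$\varphi(x)-\varphi(0)=\int\psi(\omega)\frac{e^{i\omega x}-1}{i\omega}\,d\omega$$
for a Schwartz function $\psi$. Duhamel's formula then gives $\|\partial_Y^rZ_E\|\le Ct^{-r}\|Y\|^r$ and $\|\partial_Y^rZ_E\|_1\le Ct^{-r}\|Y\|_1\|Y\|^{r-1}$.

The matrix $K$ of Lemma 1(iv) is the upper left block of $-it(\mathcal X-itI)^{-1}$, where
$$\mathcal X=\begin{pmatrix}0&Z_EP_S\\P_SZ_E&0\end{pmatrix}.$$
Its $r$th derivative is a sum of terms, each consisting of a factor $t$, at most $r+1$ resolvents of norm at most $1/t$, and derivatives of $\mathcal X$ of total order $r$. So $K$ satisfies the same two bounds as $Z_E$, with $t^{-2r}$ in place of $t^{-r}$. Lemma 1(iv) and the Leibniz rule give (5).

By duality, (5) implies $\|\nabla F\|\le Ct^{-2}$, and hence $\|\nabla F\|_F^2\le CNt^{-4}$. The Gaussian Poincaré inequality gives the variance bound.

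The off-diagonal entries of $W$ and $\tilde W$ have mean zero, variance $1/N$ and third absolute moment $\mathcal O(N^{-3/2})$. The diagonal entries have mean zero and variance at most $2/N$. Replacing the entries one at a time, Taylor's formula and (5) give
$$|\mathbb EF(W)-\mathbb EF(\tilde W)|\le C\sqrt N\,t^{-6}+Ct^{-4}.$$

Flipping an edge $uv$, with $D$ held fixed, changes $F(W)$ by at most
$$2|(\nabla F)_{uv}|/s+Ct^{-4}/s^2 .$$
The squares of these changes sum to at most $Ct^{-8}$. Applying the concentration inequality to $\pm F$ yields
$$\mathbb P\big(|F(W)-\mathbb EF(W)|>y\big)\le2e^{-cy^2t^8}.$$
There are at most $e^{3N\log N}$ choices of the parameters, so we can take $y=Ct^{-4}\sqrt{N\log N}$ in a union bound. The total error is at most $Ct^{-6}\sqrt{N\log N}$. This is $o(Nt^2)=o(jt)$ because $t^8\ge N^{-8/17}$. ∎

The uniformity in $D$ will allow us to substitute the actual degrees, although they depend on $W$.

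## Appendix C. Random Rotations

Fix a diagonal $D$, and put $\tilde H=D+\tilde W$. Let $T$ be a set of $n\ge20$ vertices, and let $v\in T$. The group $SO(T)$ acts on the coordinates in $T$ and fixes the others. Given $\tilde H$, draw $\Omega\in SO(T)$ from the law $\nu$ whose density with respect to Haar measure is proportional to $e^V$, where
$$V(\Omega)=\tfrac N2\operatorname{tr}(\Omega^T\tilde H\Omega D).$$
Put $q=\Omega e_v$. For any real $a$, put
$$\Gamma=N\,\|[\tilde H]_T-aI\|\,\|[D]_T-aI\| .$$

**Lemma 3.** *The matrix $\Omega^T\tilde H\Omega$ has the same law as $\tilde H$. Conditionally on $\tilde H$, the following hold.*

*(i) If $\Gamma\le n/20$ and $X\succeq0$, then $\mathbb E_\nu\,q^TXq\le(8/n)\operatorname{tr}X$.*

*(ii) If $X$ acts on $\mathbb R^T$, with $0\preceq X\preceq I$ and $\operatorname{tr}X\ge3$, then $\mathbb E_\nu(q^TXq)^{-1}\le C(\Gamma+n)/\operatorname{tr}X$.*

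*Proof.* The density of $\tilde H$ is a conjugation-invariant function times $\exp(\frac N2\operatorname{tr}\tilde HD)$. Thus $\Omega^T\tilde H\Omega$ is a resampling of $\tilde H$ from its conditional law given its orbit, which proves the first claim. Since $D$ is diagonal, we have, up to an additive constant,
$$V(\Omega)=\tfrac N2\operatorname{tr}\big(\Omega^T([\tilde H]_T-aI)\,\Omega\,([D]_T-aI)\big).\tag{6}$$

(i) Give $SO(T)$ the Frobenius metric, which has Ricci curvature $(n-2)/4$ [15, Appendix F]. By (6), the second derivative of $V$ along a unit-speed geodesic is at most $2\Gamma$ in absolute value. Hence
$$\mathrm{Ric}-\operatorname{Hess}V\succeq(n-2)/4-n/10\ge n/8 .$$
The Bakry–Émery criterion [15, Section 4.4] gives $\operatorname{Var}_\nu f\le(8/n)\,\mathbb E_\nu|\nabla f|^2$.

For a unit vector $u$, the function $f(\Omega)=u^T\Omega e_v$ is 1-Lipschitz. It has mean zero, because $\nu$ is invariant under changing the signs of column $v$ and one other column. Thus $\mathbb E_\nu(u^Tq)^2\le8/n$. Summing over the eigenvectors of $X$ proves (i).

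(ii) The matrix $3X/\operatorname{tr}X$ has eigenvalues in $[0,1]$ with sum $3$, so it is a convex combination of projections of rank three. By convexity of $x\mapsto1/x$, it suffices to show that $\mathbb E_\nu\|Pq\|^{-2}\le C\Gamma'$ for each such projection $P$, where $\Gamma'=\Gamma+n$.

Almost surely we can write
$$q=\cos|\theta|\,z+\sin|\theta|\,\theta/|\theta|,$$
where $\theta\in\operatorname{ran}P$, $|\theta|<\pi/2$, and $z$ is a unit vector in $\ker P$. Put $X_\theta=\theta z^T-z\theta^T$ and $\Omega_0=e^{-X_\theta}\Omega$, so that $\Omega_0e_v=z$. Under Haar measure, $\theta$ is independent of $\Omega_0$. So under $\nu$, given $\Omega_0$, the density of $\theta\in\operatorname{ran}P\cong\mathbb R^3$ is
$$f(\theta)\propto\Big(\frac{\sin|\theta|}{|\theta|}\Big)^2\cos^{n-4}|\theta|\;\exp V(e^{X_\theta}\Omega_0).$$

By Duhamel's formula, the first two derivatives of $e^{X_\theta}$ in a unit direction have trace norm at most $2$. With (6), this shows that the Hessian of $\log f$ has norm at most $C\Gamma'$ on $|\theta|\le1$. Therefore, for $|\theta|,|\eta|\le1/2$,
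$$f(\theta+\eta)+f(\theta-\eta)\ge2f(\theta)\,e^{-C\Gamma'|\eta|^2}.$$
Integrating over $|\eta|\le\Gamma'^{-1/2}$ gives $f(\theta)\le C\Gamma'^{3/2}$ for $|\theta|\le1/2$. Since $\|Pq\|=\sin|\theta|\ge2|\theta|/\pi$, we conclude that
$$\mathbb E_\nu\|Pq\|^{-2}\le C\Gamma'+C\Gamma'^{3/2}\int_{|\theta|\le\Gamma'^{-1/2}}|\theta|^{-2}\,d\theta\le C\Gamma'.\qquad∎$$

## Appendix D. Estimates in the Gaussian Model

**Lemma 4.** *Let $D$ be regular, $j\in[\ell,\varepsilon N]$, $t=j/N$ and $Z=Z_E(\tilde W)$. Suppose that $\mathbb E\operatorname{rank}Z\le k+C_1j$. For large $N$, with constants that may depend on $C_1$, the following hold.*

*(i) If $\big||S|-k\big|\le2j+1$, then $\mathbb E\operatorname{tr}M_S(Z^2)\ge cj$.*

*(ii) If $\big||S|-k\big|\le2j$ and $v\notin S$, then $\mathbb E\,Q_S(Z^2)_{vv}\le Ct\log N$.*

*Proof.* (i) We first find a window containing at least $\varepsilon w$ vertices of each of $S$ and $S^c$. Disjoint windows can cover all but $3\varepsilon N+2$ vertices, while $S$ and $S^c$ each have at least $(8\varepsilon-o(1))N$ vertices. So some window has at least $\varepsilon w$ vertices of $S$, and some window has at least $\varepsilon w$ vertices of $S^c$. Slide from one to the other. The number of vertices of $S$ changes by at most one per step, so some window $\mathcal W$ has both properties.

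Fix $v\in\mathcal W\cap S$, and apply Lemma 3 with $T=\{v\}\cup(\mathcal W\setminus S)$ and $a=d_v$. Here $\varepsilon w\le n\le w$. Outside an event of probability $Ce^{-cN}$, we have $\|[\tilde W]_T\|\le3\sqrt\delta$. Then (4) gives
$$\Gamma\le NC_0\delta(C_0\delta+3\sqrt\delta)\le n/20 .$$

Every $\Omega\in SO(T)$ commutes with $P_{S\setminus\{v\}}$. By Lemma 1(iv), conjugating $\tilde H$ by $\Omega$ therefore conjugates $Q_{S\setminus\{v\}}$ by $\Omega$. Put $x=\mathbb E\operatorname{tr}M_S$. Lemma 3(i), followed by Lemma 1(iii) and (iv), gives
$$\mathbb E(Q_{S\setminus\{v\}})_{vv}\le\frac8n\,\mathbb E\operatorname{tr}Q_{S\setminus\{v\}}+Ce^{-cN}\le\frac{C(j+x)}{N}.$$
Now sum the identity in Lemma 1(iii) over $v\in\mathcal W\cap S$, and use Jensen's inequality and $t^2\le j/N$:
$$x\ge\frac{\varepsilon w\,t^2}{t^2+C(j+x)/N}\ge\frac{c\,j^2}{j+x}.$$
This forces $x\ge cj$, with a smaller $c$.

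(ii) Apply Lemma 3 with $T=S\cup\{v\}$ and $a=0$. By (i), the variance bound of Lemma 2 and Chebyshev's inequality, the event
$$\operatorname{tr}M_T\ge cj/2,\qquad\|\tilde W\|\le3$$
fails with probability at most $Ct^{-4}j^{-2}+Ce^{-cN}\le t$. On this event, $\Gamma+n\le CN\log N$.

Conjugating $\tilde H$ by $\Omega$ conjugates $M_T$ by $\Omega$. Lemma 1 gives $(Q_S)_{vv}\le\min\{1,t^2/(M_T)_{vv}\}$. Hence, by Lemma 3(ii),
$$\mathbb E(Q_S)_{vv}\le\mathbb E\min\Big\{1,\frac{t^2}{q^TM_Tq}\Big\}\le t+\frac{Ct^2N\log N}{j}\le Ct\log N.\qquad∎$$

## Appendix E. Proof of Proposition 1

Fix a connected graph for which $D$ is regular, $\|W\|\le3$ and the conclusion of Lemma 2 holds. These properties hold w.h.p. All expectations below are over $\tilde W$ alone.

Given $j$, choose $E\in t\mathbb Z$ with $E_*\le E<E_*+t$. Since $|E_*|\le C\sqrt{\log N}$, Lemma 2 applies to both $E$ and $E-2t$.

The matrix $Z_{E-2t}(W)$ vanishes on the eigenvectors of $H$ with eigenvalue at least $E_*$, so its trace is at most $k$. Lemma 2 gives $\mathbb E\operatorname{tr}Z_{E-2t}(\tilde W)\le k+j$. Thus $\tilde H$ has at most $k+j$ eigenvalues in $(-\infty,E-2t]$ in expectation. By [16], it has at most $Cj$ more in $(E-2t,E+t)$ in expectation. Therefore
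$$\mathbb E\operatorname{rank}Z_E(\tilde W)\le k+C_1j$$
with $C_1$ absolute, and Lemma 4 applies.

Put $Z=Z_E(W)$. As $E\ge E_*$, we have $\Pi'\preceq Z^2$. Also $\Pi=\Pi'+J/N$ is a rank-one update of $\Pi'$. Lemma 1(i) and (ii), then Lemmas 2 and 4, give
$$\operatorname{tr}M_S(\Pi)\ge\operatorname{tr}M_S(Z^2)-1\ge cj-o(jt)-1,$$
$$\operatorname{tr}[Q_S(\Pi)]_B\le\operatorname{tr}[Q_S(Z^2)]_B+1\le Cjt\log N+o(jt)+1 .$$
Since $1\le jt\le j$ and $j\to\infty$, both claims follow. ∎

## Appendix F. Proof of Theorem 2

We use the notation of Appendix B, and assume that $\|W\|\le3$ and $\|D\|\le C\sqrt{\log N}$.

*Step 1: the largest degrees.* We claim that w.h.p., for all $n\le\beta N$, the $n$th largest $d_v$ is at least $c\sqrt{\log(N/n)}$.

Fix a set $\mathcal V$ of $\lfloor N/2\rfloor$ vertices. For $v\in\mathcal V$, write $d_v=d_v'+d_v''$, where $d_v'$ comes from the edges inside $\mathcal V$. W.h.p. $\|[W]_{\mathcal V}\|\le3$, so $\sum_v(d_v')^2\le9N/2$, and at least $N/4$ vertices of $\mathcal V$ have $d_v'\ge-6$.

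Given the edges inside $\mathcal V$, the $d_v''$ are independent normalised binomial variables. They satisfy $\mathbb P(d_v''\ge x+6)\ge e^{-C_2x^2}$ for $1\le x\le\sqrt{\log N}$ and a constant $C_2\ge1$. By Chernoff's inequality, w.h.p. at least $Ne^{-C_2x^2}/8$ vertices have $d_v\ge x$, for every integer $x\ge1$ with $e^{-C_2x^2}\ge N^{-1/2}$. Take $x=\lfloor\sqrt{\log(N/n)/(2C_2)}\rfloor$. If $\beta$ is small, the claim follows.

*Step 2: their weight in the band.* Since $\sum_vd_v^2\le9N$, at least $k$ of the $d_v$ are at most $C$. Weyl's inequality then gives $E_*\le C+3$. If $d_v>E_*$, then
$$9\ge\|We_v\|^2=\|(H-d_vI)e_v\|^2\ge(d_v-E_*)^2\,\Pi'_{vv}.$$
By Step 1, for small $\beta$,
$$\Pi_{vv}\le C/\log(N/n)\qquad(v\in T).\tag{7}$$

*Step 3: the change in MSE.* Put $X=(I+\mu L)^{-1}$, $Y=I-X$ and $a=1/(1+\mu Np)\ge1/(1+b)$. All nonzero eigenvalues of $L$ equal $Np(1+\mathcal O(\eta))$, where $\eta=\sqrt{\log N/N}$. In operator norm, uniformly in $\mu$,
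$$Y=(1-a)\big(I-J/N+\mathcal O(\eta)\big).$$
Let $\zeta=\eta+\sqrt{n/N}$. Since $\|P_TJ/N\|=\sqrt{n/N}$, we have $P_TY=(1-a)(P_T+\mathcal O(\zeta))$ and $XP_T=aP_T+\mathcal O(\zeta)$. For small $\beta$, the block $[Y]_T$ is invertible, and the Woodbury formula gives
$$R_{\mathcal N\setminus T}=X-\Xi,\qquad \Xi=[X]_{\mathcal N,T}[Y]_T^{-1}[Y]_{T,\mathcal N}=aP_T+\mathcal O(\zeta).$$
The matrix $\Xi-aP_T$ has rank at most $2n$, and hence trace norm $\mathcal O(n\zeta)$. It follows that
$$\begin{aligned}\mathrm{MSE}_{\mathcal N}-\mathrm{MSE}_{\mathcal N\setminus T}&=\sigma^2\operatorname{tr}\big((2X-\Xi)\Xi^T\big)-\operatorname{tr}\big((2Y+\Xi)\Pi\,\Xi^T\big)\\&=\sigma^2a^2n-(2a-a^2)\operatorname{tr}[\Pi]_T+\mathcal O\big((1+\sigma^2)n\zeta\big).\end{aligned}$$
We have $\zeta\le C/\log(N/n)$, and $\zeta$ is small when $\beta$ is small. By (7), the last expression is at least
$$n\Big(\tfrac34a^2\sigma^2-\frac{C}{\log(N/n)}\Big).$$
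This is at least $a^2\sigma^2n/2$ when $\mathrm{SNR}\le c\log(N/n)$. ∎

## Appendix G. Proof of Theorem 3

GLR minimises $\|[x]_S-y\|^2+\mu x^TLx$, where $y$ is the vector of observations. For fixed values $z=[x]_S$, the minimiser is the harmonic extension $x=hz$. Minimising next over $z$ gives
$$[R_S]_{\mathcal N,S}=h\,(I+\mu\,h^TLh)^{-1}.$$
The second factor is a contraction that tends to $I$ as $\mu\to0$. Thus $\xi_2(S)\le N-g(S)$, with equality in the limit. Also
$$N\ge\xi_2(\mathcal N)=\sum_i(1+\mu\lambda_i)^{-2}\ge N-2\mu\operatorname{tr}L,$$
which proves the stated limit.

The matrix $P_S+\mu L$ is positive definite with non-positive off-diagonal entries, so its inverse is entrywise non-negative. Since $R_S$ preserves constants, its rows are probability vectors. Each row of $I-R_S$ therefore has squared norm at most $2$, and $\xi_1(S)\le2N$. Hence
$$\mathrm{MSE}_{\mathcal N}-\mathrm{MSE}_S\ge\sigma^2\big(g(S)-2\mu\operatorname{tr}L\big)-2N,$$
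which gives the stated threshold.

The rows of $h$ are also probability vectors, so $g(S)>0$ exactly when some row is not a point mass. For $x\notin S$, the support of $h(x,\cdot)$ is the set of neighbours in $S$ of the component of $\mathcal G-S$ containing $x$. This proves the criterion. If $|S|\ge2$ and a component has only one such neighbour, then that neighbour is a cut vertex, which is impossible in a 2-connected graph.

Finally, on the ring, an arc of $r$ edges between consecutive samples contributes
$$\sum_{i=1}^{r-1}2\,\frac ir\Big(1-\frac ir\Big)=\frac{r^2-1}{3r}\ge\frac{r-1}3$$
to $g(S)$. Summing over the arcs gives $g(S)\ge(N-|S|)/3$. ∎
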